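# Optimal Separations of Sparse and Dense Einsum

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of evaluating an einsum expression depends on whether its tensors are stored as multidimensional arrays or as coordinate lists. Staudt et al. exhibited networks of $m$ tensors on which lists need $O(m)$ floating-point operations (flops) and arrays need $2^{\Omega(\sqrt m)}$. Here, we classify this phenomenon for scalar networks that are built from a fixed finite set $\Gamma$ of tensors, have no repeated index within a tensor, and are contracted pairwise. For nonnegative $\Gamma$ and networks of positive value, we determine the optimal separation. Either the two formats are polynomially equivalent, or the largest array cost compatible with polynomial list cost is $2^{\Theta(m^{1/w})}$, for an explicit integer $w=w(\Gamma)$. For real $\Gamma$, we also determine when lists are efficient on every network. Either a greedy order always needs only $O(m)$ flops, or some networks need $2^{\Omega(m)}$ flops in every order. The two cases can be distinguished in polynomial time.

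## 1 Introduction

Einsum libraries evaluate a large expression through a sequence of pairwise contractions. With arrays, the cost of the best sequence is governed by treewidth [4]. With coordinate lists, it also depends on the zeros that appear in intermediate tensors. Staudt et al. [1, Proposition 1] proved that the difference can be exponential. Their formula $\mathrm{GRID}_n$ gives a network of $m=2n(n-1)$ identity matrices, for which lists need $2m-1$ flops and arrays need at least $2^n$. Beyersdorff et al. [2] went on to model tensor-based counting by proof systems and proved exponential separations between such systems.

The grid example concerns one tensor on one family of graphs. Its bound can be raised to $2^{\Omega(m)}$ by passing to graphs of linear treewidth, which is routine. This leaves open which input tensors allow a separation, how large it can be for given tensors, and when sparsity in the intermediate tensors is guaranteed. We answer these questions for scalar networks over a fixed finite set $\Gamma$ of tensors, with distinct indices in each tensor.

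Theorem 1 treats nonnegative $\Gamma$ and networks of positive value, such as satisfiable model counting instances. It gives the exponent of the best possible separation, with matching upper and lower bounds. Among satisfiable formulas with $m$ clauses and polynomial list cost, for instance, the largest array cost is $2^{\Theta(m)}$ for the clauses of $\mathrm{GRID}_n$ and $2^{\Theta(m^{1/k})}$ for monotone clauses of width $k\ge2$. Theorem 2 treats real $\Gamma$, where entries may cancel. It characterizes the sets for which lists need only linearly many flops on all networks, and shows that all other sets have an exponential worst case. The grid separation, including its exact flop count for lists, is recovered as a special case.

The closest classification that we know is due to Berkholz, Mengel, and Wilhelm [3]. They prove a linear-or-exponential dichotomy for compiling constraint languages into decomposable circuits. Our criterion is different: the all-ones matrix is trivial to compile, but hard for lists. Like them, we obtain lower bounds by placing a gadget on the edges of a well-connected bipartite graph. The construction in Section 3.2 adapts the indicator problem of Jeavons, Cohen, and Gyssens [6]. A step of our greedy order is an extension join in the sense of Honeyman [7], and functional dependencies have also been used to speed up tensor-based variable elimination by Darwiche [8].

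## 2 Contraction orders and tensor formats

In this section, we fix the cost model and recall two facts about treewidth.

### 2.1 Networks and their cost

Let $D$ be a set of $d\ge2$ values. A tensor of order $k\ge1$ is a function $T:D^k\to\mathbb R$, and $\operatorname{supp}T$ is the set of tuples where it is nonzero. Throughout, $\Gamma$ is a finite set of tensors of order at most $r$. Constants in asymptotic notation may depend on $\Gamma$.

A *$\Gamma$-network* $N$ is a list of $m\ge2$ *inputs*. Each input is a tensor from $\Gamma$ applied to a string of distinct axes, and the same input may be listed several times. The *value* of $N$ is the product of the inputs, summed over all assignments of values to the axes. A *solution* of a set of inputs is an assignment under which all of them are nonzero.

A *contraction order* is a rooted binary tree whose leaves are the inputs. We identify a node with the set $S$ of inputs below it. An axis is *open* for $S$ if it occurs both in $S$ and outside of $S$, and $\partial S$ is the set of open axes. The intermediate tensor $P_S$ has axes $\partial S$ and is the product of the inputs in $S$, summed over their other axes.

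An inner node with children $S',S''$ has the *bag* $\beta=\partial S'\cup\partial S''$. An axis lies in $\beta$ exactly if it occurs in at least two of the three sets $S'$, $S''$, and the remaining inputs. At this node, one multiplies $P_{S'}$ and $P_{S''}$ for every assignment to $\beta$, and adds the products that agree on $\partial S$. Arrays perform all $d^{|\beta|}$ multiplications. Lists perform only those with two nonzero factors. We write $\operatorname{dense}(N)$ and $\operatorname{sparse}(N)$ for the least number of multiplications and additions over all orders.

A nonzero sum has a nonzero term. Hence, every nonzero entry of $P_S$ extends to a solution of $S$. For the same reason, postponing a summation never saves multiplications. Our lower bounds therefore also cover the axis-by-axis contraction in [1], which is a contraction order with some summations postponed.

### 2.2 Treewidth

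The *primal graph* of a network joins two axes if they occur in a common input. The first lemma goes back to Markov and Shi [4], and the second to Kloks and Bodlaender [5]. We include proofs in the form that we need.

**Lemma 1.** *If the primal graph has treewidth $k$ and all inputs have order at most $k$, then every contraction order has a bag of at least $k+1$ axes. Thus, $\operatorname{dense}(N)\ge d^{k+1}$.*

*Proof.* Label each leaf with the axes of its input and each inner node with its bag. The nodes whose label contains an axis $x$ form the smallest subtree that connects the inputs containing $x$. So the labels form a tree decomposition. Some label has at least $k+1$ elements, and it cannot belong to a leaf. $\square$

**Lemma 2.** *For every $\varepsilon\in(0,1)$ and all large $n$, there is a connected graph with $n$ vertices, $O(n/\varepsilon^2)$ edges, and treewidth at least $(1-\varepsilon)n$.*

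*Proof.* Let $q=\lfloor\varepsilon n/3\rfloor$ and $\gamma=20/\varepsilon^2$. Choose each edge independently with probability $\gamma/n$. The probability that two disjoint $q$-sets have no edge between them is at most $3^ne^{-\gamma q^2/n}=o(1)$. With probability at least $1/2$, there are at most $\gamma n$ edges. Fix a graph with at most $\gamma n$ edges and no such pair of sets, and add a spanning path.

Consider a tree decomposition. For each tree edge, the vertices that occur only on one side are not adjacent to those that occur only on the other. One of these two sets has fewer than $q$ elements, and we direct the tree edge away from it. Take a sink. The vertices outside its bag fall into mutually nonadjacent sets, each of size less than $q$. If there were $3q$ or more such vertices, we could group the sets into two parts of size at least $q$, which is impossible. So the width is at least $n-3q$. $\square$

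We write $G_n$ for this graph with $\varepsilon=1/2$.

## 3 Optimal exponential separation

In this section, all tensors in $\Gamma$ are nonnegative. We define the number $w(\Gamma)$, construct networks that separate the two formats, and show that no networks do better.

### 3.1 The exponent of a set of tensors

A map $h:D\to D$ is an *endomorphism* if $t\in\operatorname{supp}T$ implies $h(t)\in\operatorname{supp}T$ for all $T\in\Gamma$, where $h$ acts coordinatewise. Endomorphisms map solutions to solutions.

Let $h$ be an endomorphism, $c\in D$, and $b\ne h(c)$. Take a tuple $t\in\operatorname{supp}T$, with $T\in\Gamma$, and a set $J$ of positions at which $t$ has the value $c$. Overwrite $h(t)$ with $b$ at the positions in $J$. Let $\delta(h,c,b)$ be the least $|J|$, over all such $T,t,J$, for which the resulting tuple is not in $\operatorname{supp}T$. If there is none, let $\delta(h,c,b)=\infty$.

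Call a value *active* if it occurs in a support tuple of a tensor of order at least two. We define

$$
w(\Gamma)=\min_{c\text{ active}}\ \max_{h,\ b\ne h(c)}\ \delta(h,c,b)\ \in\ \{1,\dots,r\}\cup\{\infty\},
$$

where the empty minimum is $\infty$. Informally, $w(\Gamma)$ is the number of axes that one input must see in order to stop them from changing their values independently.

### 3.2 Networks that attain the separation

**Lemma 3.** *Let $w=w(\Gamma)$ be finite. For all large $n$, there is a $\Gamma$-network $N$ of positive value with $n\le m=O(n^w)$ inputs such that*

$$
\operatorname{dense}(N)\ge d^{n/2}\qquad\text{and}\qquad\operatorname{sparse}(N)=O\big(m\,n^{(w-1)(d-1)}\big).
$$

*Proof.* Fix an active value $c$ that attains the minimum in the definition of $w$.

*Construction.* For every $a\in D$, take $dr$ *anchor axes* of type $a$, and let $Z$ be the set of all anchors. Take *main axes* $x_1,\dots,x_n$ of type $c$. For every $T\in\Gamma$, apply $T$ to every string of distinct anchor and main axes that contains at most $w$ main axes and whose types form a tuple in $\operatorname{supp}T$. This gives $O(n^w)$ inputs. Let $N_i$ be the set of those that use only axes from $Z\cup\{x_1,\dots,x_i\}$.

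Since $c$ is active, some $T^*\in\Gamma$ of order at least two has a support tuple $t^*$ containing $c$, say in the first position. For every edge $e=\{i,j\}$ of $G_n$, add the inputs $T^*(x_i,y_e)$ and $T^*(x_j,y_e)$. Here, $y_e$ is a string of fresh axes, whose types are the remaining entries of $t^*$.

Assigning to every axis its type gives a solution, so the value is positive. The primal graph contains a subdivision of $G_n$, so Lemma 1 gives the bound for arrays.

*Number of solutions.* Consider a solution of $N_i$ on $Z\cup\{x_1,\dots,x_i\}$. For each $a\in D$, let $h(a)$ be the first value, in a fixed ordering of $D$, that is taken by at least $r$ anchors of type $a$. It exists by the pigeonhole principle. For every $t\in\operatorname{supp}T$, the set $N_0$ contains a copy of $T$ on anchors with types $t$ and values $h(t)$. Hence, $h$ is an endomorphism.

Let $b\ne h(c)$, and let $T,t,J$ witness $\delta(h,c,b)\le w$. Suppose that $w$ of the axes $x_1,\dots,x_i$ have the value $b$. Put $|J|$ of them at the positions in $J$. At every other position $p$, put a separate anchor of type $t_p$ and value $h(t_p)$. The resulting input belongs to $N_i$ and is zero, a contradiction. So each value other than $h(c)$ is taken by at most $w-1$ main axes. Since the anchor values determine $h$, the number of solutions of $N_i$ is at most

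$$
Q=d^{|Z|}(n+1)^{(w-1)(d-1)}.
$$

*Required flops.* Absorb the inputs one at a time: first $N_0$, then $N_i\setminus N_{i-1}$ for $i=1,\dots,n$, and finally the two inputs of each edge in turn. A step within $N_0$ needs at most $d^{|Z|}$ multiplications. In a step within $N_i\setminus N_{i-1}$, every product comes from a solution of $N_{i-1}$ and a value of $x_i$, so there are at most $dQ$ of them. In a step for the edge $e$, every product comes from a solution of $N_n$ and an assignment to $y_e$, so there are at most $d^{r-1}Q$ of them. The total cost is $O(mQ)$. $\square$

### 3.3 A matching bound

**Lemma 4.** *Let $N$ be a $\Gamma$-network of positive value with $m$ inputs, and let $s=\operatorname{sparse}(N)$. If $w=w(\Gamma)$ is finite, then*

$$
\log\operatorname{dense}(N)=O\Big(m^{1/w}\Big(1+\frac{\log s}{\log m}\Big)\Big).
$$

*If $w=\infty$, then $\operatorname{dense}(N)=O(m\,s^{d\log_2d})$.*

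*Proof.* Take an optimal order for lists. Call an axis *isolated* if it occurs only in vectors. Let $k$ be the largest number of non-isolated axes in a bag, and let $\beta$ be a bag that attains it. The vectors on isolated axes can be removed from the tree and contracted separately in $O(m)$ flops. The remaining bags have at most $k$ axes, so

$$
\operatorname{dense}(N)=O(m\,d^k).\tag{1}
$$

It remains to bound $k$, and we may assume $k\ge1$.

*Changing a solution.* Fix a solution $\sigma$ of $N$. Non-isolated axes have active values under $\sigma$. So there is a set $U\subseteq\beta$ of $u\ge k/d$ axes that all have the same active value $c$. Choose $h$ and $b$ with $\delta(h,c,b)\ge w$. For $A\subseteq U$, let $\sigma_A$ equal $b$ on $A$ and $h\circ\sigma$ elsewhere. Call $A$ *good* if every input contains fewer than $w$ axes from $A$. By the definition of $\delta$, the assignment $\sigma_A$ is a solution whenever $A$ is good.

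The inputs are nonnegative, so every solution makes both factors at the node of $\beta$ nonzero. Different sets $A$ give different assignments to $\beta$. Hence, there are at most $s$ good sets.

*Counting good sets.* If $w=\infty$, all sets are good. Then $2^{k/d}\le s$, and (1) gives the claim.

Otherwise, let $M=(2^{r+1}m)^{1/w}$ and $q=\lfloor u/M\rfloor$. At most $2^rm$ subsets of $U$ of size $w$ lie within an input. A random $q$-subset of $U$ contains any given one of them with probability at most $(q/u)^w\le M^{-w}$. So it is good with probability at least $1/2$, and

$$
s\ge\frac12\binom uq\ge\frac12M^q.
$$

Therefore, $k\le du<dM\big(1+\log(2s)/\log M\big)$. Together with (1), this gives the claim. $\square$

Lemmas 3 and 4 combine into our first main result.

**Theorem 1.** *Let $\Gamma$ be a finite set of nonnegative tensors, let $w=w(\Gamma)$, and consider $\Gamma$-networks of positive value with $m$ inputs.*

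1. *If $w$ is finite, then there is an infinite family on which lists need $m^{O(1)}$ flops and arrays need $2^{\Omega(m^{1/w})}$ flops. For $w=1$, lists need only $O(m)$ flops on this family. Conversely, on every family on which lists need $m^{O(1)}$ flops, arrays need only $2^{O(m^{1/w})}$ flops.*
2. *If $w=\infty$, then the cost for arrays is polynomially bounded in $m$ and the cost for lists.*

## 4 Sparsity on all networks

Theorem 1 describes the networks that are most favorable to lists. In this section, we ask when lists are efficient on every $\Gamma$-network. The entries may now be arbitrary real numbers.

### 4.1 Chains and forks

A *link* of $\Gamma$ is a relation $\{(t_p,t_q):t\in\operatorname{supp}T\}$, where $T\in\Gamma$ and $p\ne q$. The reverse of a link is again a link. A *chain* is a sequence $R_1,\dots,R_\ell$ of links. A *walk* in the chain is a tuple $(a_0,\dots,a_\ell)$ with $(a_{i-1},a_i)\in R_i$ for all $i$.

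For $\ell\ge1$, a *left fork* is a pair of walks that agree at position $0$ and nowhere else. A *right fork* is a pair that agree at position $\ell$ and nowhere else. A chain that has both is a *double fork*. Some chain of $\Gamma$ has a fork exactly if some link contains pairs $(a,b)$ and $(a,b')$ with $b\ne b'$.

For positions in a chain, write $i\preceq j$ if any two walks that agree at $j$ also agree at $i$. This relation is reflexive and transitive.

**Lemma 5.** *If $\Gamma$ has no double fork, then every chain has a least position, that is, a position $i$ with $i\preceq j$ for all $j$.*

*Proof.* We use induction on $\ell$, where $\ell=0$ is trivial. Walks restrict to walks of subchains. So the positions $0,\dots,\ell-1$ have a least element $p$, and the positions $1,\dots,\ell$ have a least element $q$. If $p\ge1$, then $q\preceq p\preceq0$, and $q$ is least overall. The case $q\le\ell-1$ is symmetric.

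Now let $p=0$ and $q=\ell$. We are done if $0$ and $\ell$ are comparable. Otherwise, two walks agree at $0$ and differ at $\ell$. Since $\ell\preceq j$ for all $j\ge1$, they differ at all these positions and form a left fork. Symmetrically, there is a right fork, a contradiction. $\square$

### 4.2 Orders that keep tensors sparse

The *greedy order* absorbs one input at a time. Among the open axes of the current tensor, it picks one that takes the most distinct values in the current coordinate list. It then absorbs any unused input that contains this axis. If there is no open axis, or if the current tensor is zero, it absorbs any unused input.

**Lemma 6.** *If $\Gamma$ has no double fork, then on every $\Gamma$-network all tensors in the greedy order have at most $d$ nonzero entries, and lists need at most $2dm$ flops.*

*Proof.* By Lemma 5 with $\ell=1$, of any two positions of a tensor in $\Gamma$, one determines the other on the support. So some position determines all others, and every input has at most $d$ nonzero entries.

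Let $B_1,\dots,B_m$ be the inputs in greedy order, $S_j=\{B_1,\dots,B_j\}$, and $P_j=P_{S_j}$. Once $P_j$ is zero, all later tensors $P_{j'}$ are zero, so we consider only the steps before this happens. Let $\Omega_j$ be the set of solutions of $S_j$ under which $P_1,\dots,P_j$ are also nonzero. Every element of $\Omega_{j+1}$ restricts to an element of $\Omega_j$. The restrictions of $\Omega_j$ to $\partial S_j$ are exactly the tuples in $\operatorname{supp}P_j$. This follows by induction, because a nonzero entry of $P_j$ contains a nonzero term $P_{j-1}B_j$.

*Comparing axes.* Write $u\preceq_jv$ if any two elements of $\Omega_j$ that agree on $v$ also agree on $u$. A *path* is a sequence of axes in which consecutive axes are distinct and occur in a common input from $S_j$. Other repetitions are allowed. A path defines a chain, and every element of $\Omega_j$ defines a walk in it. By Lemma 5, every path contains a $\preceq_j$-least axis.

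Write $u\sqsubseteq_jv$ if there is a path from $u$ to $v$ on which $u$ is $\preceq_j$-least. This relation is reflexive and transitive, implies $u\preceq_jv$, and persists when $j$ grows. It has two further properties.

(A) Any two axes of an input in $S_j$ are $\sqsubseteq_j$-comparable, because they form a path.

(B) If $u\sqsubseteq_jt$ and $v\sqsubseteq_jt$, then $u$ and $v$ are $\sqsubseteq_j$-comparable. To see this, join the two witnessing paths at $t$, and let $z$ be least on the joined path. If $z$ lies on the part from $u$, then $u\preceq_jz$, so $u$ is least as well. Otherwise, $v$ is least.

We show by induction that the axes in $\partial S_j$ are pairwise $\sqsubseteq_j$-comparable.

**Base case.** For $j=1$, and whenever $\partial S_{j-1}$ is empty, this follows from (A).

**Inductive step.** Let $x^*$ be a $\sqsubseteq_j$-greatest axis in $\partial S_j$, and let $x$ be the axis picked by the greedy rule. On $\operatorname{supp}P_j$, the value of $x$ is a function of the value of $x^*$. Since $x$ takes at least as many values as $x^*$, this function is injective, and thus $x^*\preceq_jx$. Reversing the path that witnesses $x\sqsubseteq_jx^*$ gives $x^*\sqsubseteq_jx$. So $x$ is also greatest.

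By (A), the input $B_{j+1}$ has a $\sqsubseteq_{j+1}$-greatest axis $t$, and it contains $x$. Hence, all axes in $\partial S_j$ and all axes of $B_{j+1}$ are $\sqsubseteq_{j+1}t$. By (B), they are pairwise comparable. They include $\partial S_{j+1}$, which completes the induction.

*Required flops.* Either $P_j$ is a scalar, or its nonzero entries have pairwise different values of $x$. In both cases, there are at most $d$ of them. Summing out the axes that occur only in $B_{j+1}$ leaves $g\le d$ entries and takes at most $d-g$ additions. Each of these entries matches at most one entry of $P_j$. This gives at most $g$ multiplications and $g$ further additions, so each input costs at most $2d$ flops. $\square$

Without any fork, the choice of order hardly matters. An *outer product* is a node whose two children share no axis.

**Lemma 7.** *If $\Gamma$ has no fork, then lists need at most $dm-1$ flops in every order without outer products.*

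*Proof.* Two support tuples of a tensor in $\Gamma$ that agree in one position are equal. Every node $S$ is a connected set of inputs, so two solutions of $S$ that agree on one axis are equal. Thus, each of the $m-1$ inner nodes needs at most $d$ multiplications. Every node other than the root has an open axis, so it never adds two nonzero terms. The root needs at most $d-1$ additions. $\square$

### 4.3 Networks that are hard in every order

Let $G$ be a bipartite graph with sides $X,Y$ and no isolated vertices, and fix a chain $R_1,\dots,R_\ell$. We define a network $N(G)$. For each edge $e=xy$ with $x\in X$ and $y\in Y$, take axes $z_{e,0},\dots,z_{e,\ell}$, where $z_{e,0}=x$, $z_{e,\ell}=y$, and the others are fresh. For each $i$, take the tensor that defines $R_i$. Put $z_{e,i-1}$ and $z_{e,i}$ at the two positions of the link, and fresh axes at all other positions. Finally, give every input a *twin*, that is, a second copy on the same axes.

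The network has $2\ell|E(G)|$ inputs. Any assignment to the axes $z_{e,i}$ that is a walk on every edge extends to a solution.

The twins rule out cancellation:

$$
P_S(\sigma)\ne0\quad\text{for every set $S$ of inputs and every solution $\sigma$ of $N(G)$.}\tag{2}
$$

Indeed, an input in $S$ whose twin is outside of $S$ has only open axes, so it factors out of the sum as a nonzero number. What remains is a sum of squares, and the term given by $\sigma$ is positive.

**Lemma 8.** *If the chain is a double fork and $G$ has treewidth $k\ge2$, then $\operatorname{sparse}(N(G))\ge2^{(k+1)/2}$.*

*Proof.* Fix an order. The *star* of a vertex $v$ is the set of inputs that belong to edges at $v$.

*Finding a node.* Temporarily replace every input of an edge $xy$ by a matrix on the axes $x,y$. The resulting network has primal graph $G$. By Lemma 1, there is a node with children $S',S''$ such that the stars of at least $k+1$ vertices each meet two or more of the sets $S'$, $S''$, and the remaining inputs. At least half of these vertices lie on the same side of $G$. By symmetry, assume that they form a set $Y'\subseteq Y$.

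Let $\beta$ be the bag of this node in $N(G)$. For $y\in Y'$, let $Z_y=\{z_{e,i}:e\ni y,\ 1\le i\le\ell\}$. The inputs in the star of $y$ are connected to each other through axes in $Z_y$. So some axis in $Z_y$ occurs in two of the three sets, and thus lies in $\beta$.

*Counting products.* Let $\tau,\tau'$ be a left fork. For $A\subseteq Y'$, use the walk $\tau'$ on all edges at vertices in $A$, and $\tau$ on all other edges. This is consistent on $X$, because $\tau_0=\tau'_0$, and it extends to a solution. If exactly one of two sets $A,A'$ contains $y$, then their solutions differ on all of $Z_y$, and hence on $\beta$. By (2), the node needs at least $2^{|Y'|}$ multiplications. For the side $X$, the same argument uses the right fork. $\square$

We collect Lemmas 6 to 8 in our second main result.

**Theorem 2.** *Let $\Gamma$ be a finite set of real tensors that contains a nonzero tensor of order at least two. On connected $\Gamma$-networks with $m$ inputs, the worst-case cost for arrays is $2^{\Theta(m)}$. For lists, exactly one of the following cases applies.*

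1. *$\Gamma$ has no fork. Then every order without outer products needs at most $dm-1$ flops, and the greedy order needs at most $2dm$ flops on every network.*
2. *$\Gamma$ has a fork, but no double fork. Then the greedy order needs at most $2dm$ flops on every network, but on some networks there are orders without outer products that need $2^{\Omega(m)}$ flops.*
3. *$\Gamma$ has a double fork. Then some networks need $2^{\Omega(m)}$ flops in every order.*

*The case can be determined in time polynomial in $d$ and the size of the coordinate lists of $\Gamma$.*

*Proof.* Let $G$ be obtained by subdividing every edge of $G_n$ once. It is connected and bipartite, has $O(n)$ edges, and has treewidth at least $n/2$. For any nonempty link, viewed as a chain of length one, Lemma 1 gives $\operatorname{dense}(N(G))=2^{\Omega(m)}$. The matching upper bound holds because a network has at most $rm$ axes. Case 3 follows from Lemma 8 for the same graph, and the upper bounds in cases 1 and 2 are Lemmas 6 and 7.

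For the lower bound in case 2, take a link that contains $(a,b)$ and $(a,b')$ with $b\ne b'$. Form $N(K_{2,n})$ with $X=\{x,x'\}$, so that $m=4n$. Absorb the inputs one at a time, starting with the star of $x$. Setting $x=x'=a$ and choosing $b$ or $b'$ freely on $Y$ always extends to a solution. By (2), the tensor of the star of $x$ has at least $2^n$ nonzero entries.

Forks can be read off the links. To detect a double fork, build a directed graph on $D^4$, with an arc from $u$ to $v$ if a single link contains $(u_i,v_i)$ for all four $i$. A double fork exists exactly if there is a path that starts at a node with $u_1=u_2$ and $u_3\ne u_4$, ends at a node with $u_1\ne u_2$ and $u_3=u_4$, and has $u_1\ne u_2$ and $u_3\ne u_4$ at all nodes in between. This is a reachability problem on $d^4$ nodes. $\square$

## 5 Examples

**Equalities.** The $2\times2$ identity matrix has no fork. With $m=2n(n-1)$, Lemma 7 gives $4n^2-4n-1$ flops, which is the count for $\mathrm{GRID}_n$ in [1]. On the graphs of Lemma 2, the same matrix gives networks with $n$ Boolean axes on which lists need $O(n/\varepsilon^2)$ flops and arrays need $2^{(1-\varepsilon)n}$. This is close to the limit, since $O(m2^n)$ flops always suffice.

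**Clauses.** Let $\Gamma$ be a set of clause tensors, at least one of width two or more, so that both Boolean values are active. Let $k_+$ be the least number of positive literals in a clause of $\Gamma$, and $k_-$ the least number of negative literals. We claim that

$$
w(\Gamma)=\max\{1,k_+,k_-\}.
$$

If $k_-\ge1$, the constant map $0$ is an endomorphism, and it gives $\delta\ge k_-$ for both values of $c$. The same holds for $k_+$ and the constant map $1$. This proves the lower bound.

For the upper bound, suppose first that $k_-\ge1$, and take $c=0$. The all-zero tuple satisfies every clause and witnesses $\delta\le k_-$ if $h(0)=0$, and $\delta\le k_+$ if $h(0)=1$. The case $k_+\ge1$ is symmetric. If $k_+=k_-=0$, the identity is the only endomorphism. A tuple with a single $0$ in an all-negative clause then gives $\delta=1$ for $c=0$.

By Theorem 1, the implication clauses of $\mathrm{GRID}_n$ therefore have optimal separation $2^{\Theta(m)}$, and monotone clauses of width $k\ge2$ have optimal separation $2^{\Theta(m^{1/k})}$. In particular, satisfiable monotone 2-CNF formulas attain the rate $2^{\Theta(\sqrt m)}$ of the grid example and cannot exceed it.

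**Boolean tensors.** For $d=2$, there is no double fork exactly if every tensor has at most two nonzero entries. Necessity was shown in the proof of Lemma 6. Conversely, a double fork needs two pairs in $R_1$ with equal first entries and two pairs with different first entries, and hence at least three pairs.

**Deterministic maps.** Let $\Gamma$ consist of one matrix with support $\{(a,f(a)):a\in D\}$, where $f:D\to D$ is not injective. It has a fork. In a chain, let position $0$ have height $\eta_0=0$. Let the height fall by one along each link $a_i=f(a_{i-1})$ and rise by one along each reversed link. As long as the heights stay nonnegative, every walk satisfies $a_0=f^{\eta_i}(a_i)$. So a left fork requires $\eta_i>0$ for all $i\ge1$. Symmetrically, a right fork requires $\eta_i>\eta_\ell$ for all $i<\ell$. These conditions are incompatible, so $\Gamma$ belongs to case 2 of Theorem 2.

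## 6 Limitations

First, our results count flops in contraction orders. They ignore the polynomial overhead for handling coordinates, and the lower bounds do not apply to algorithms that slice, factor, or rewrite the network. Indeed, recent preprints report subexponential algorithms for counting the models of sparse formulas; see [9] for a discussion.

Second, Lemmas 3 and 6 use the freedom to absorb one input at a time, and they are not claimed for axis-by-axis contraction. The difference can be large. For the clauses $x_i\vee x_j$ on all pairs of $n$ variables, combining all inputs on any one axis already gives more than $2^{n-1}$ nonzero entries. Absorbing the clauses among $x_1,\dots,x_i$ for $i=2,\dots,n$ takes polynomially many flops.

Third, the assumptions of Theorem 1 are needed. A subnetwork of value zero, contracted first, removes all later multiplications for lists. Signs matter as well. The matrix $H=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ has full support, but $H^2=2I$, so placing $H^2$ on the edges of $G_n$ separates the formats. Exponents $1<w<\infty$ depend on the indices within an input being distinct. Allowing repeated indices amounts to closing $\Gamma$ under identification of positions, and identifying the positions in $J$ then shows that $w\in\{1,\infty\}$.

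Finally, we classify sets of tensors. A set with a double fork can still have many easy networks, and we do not predict the cost of an individual one.

## 7 Conclusions

For scalar networks over a fixed finite set of tensors, the advantage of coordinate lists can be read off the zero patterns of the inputs. For nonnegative tensors and networks of positive value, the number $w(\Gamma)$ gives the exact exponent of the best separation from arrays. For real tensors, lists are efficient on all networks exactly if there is no double fork. In that case, a greedy rule that looks only at the current list keeps every intermediate tensor at no more than $d$ nonzero entries.

## References

[1] C. Staudt, M. Blacher, T. Hoffmann, K. Kasche, O. Beyersdorff, and J. Giesen. Exploiting dynamic sparsity in einsum. *NeurIPS*, 2025.

[2] O. Beyersdorff, J. Giesen, A. Goral, T. Hoffmann, K. Kasche, and C. Staudt. Proof systems for tensor-based model counting. *AAAI*, 2026.

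[3] C. Berkholz, S. Mengel, and H. Wilhelm. A characterization of efficiently compilable constraint languages. *STACS*, 2024. Full version: arXiv:2311.10040.

[4] I. L. Markov and Y. Shi. Simulating quantum computation by contracting tensor networks. *SIAM Journal on Computing*, 38(3):963–981, 2008.

[5] T. Kloks and H. L. Bodlaender. Only few graphs have bounded treewidth. Technical report, Utrecht University, 1992.

[6] P. Jeavons, D. Cohen, and M. Gyssens. A test for tractability. *CP*, 1996.

[7] P. Honeyman. Extension joins. *VLDB*, 1980.

[8] A. Darwiche. An advance on variable elimination with applications to tensor-based computation. *ECAI*, 2020.

[9] K. Meichanetzidis, T. Laakkonen, R. Yeung, M. Benedetti, and H. Buhrman. Implications of sub-exponential counting for quantum advantage. arXiv:2611.41566, 2026.
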